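# The Length of the Shorth: Exact Conditions for a Gaussian Limit

Claude

*Autonomous unpublished manuscript*

Let $\hat H_n(\alpha)$ be the length of the shortest interval covering a fraction $\alpha$ of an i.i.d. sample of size $n$, and let $H(\alpha)$ be its population counterpart. For every distribution, $n^{1/2}(\hat H_n(\alpha)-H(\alpha))$ has a limit law at almost every $\alpha$. The process has a Gaussian weak limit on all compact subintervals of an open interval if and only if $H$ is continuously differentiable there and the shortest interval is unique wherever $H'>0$. For unimodal densities with a peak of order $\rho$ that satisfy a two-sided condition of Csörgő–Révész type, we also find the exact range of the Gaussian approximation. After standardization, it holds uniformly on $[\alpha_{0,n},\alpha_{1,n}]$, where $\alpha_{0,n}<1/2<\alpha_{1,n}$, if and only if $n\alpha_{0,n}^{2\rho+1}\to\infty$ and $n(1-\alpha_{1,n})\to\infty$. The nonnormal limits at and below the lower threshold are identified, provided that $n\alpha\to\infty$.

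*AMS subject classifications.* Primary 62G20; secondary 62G30, 60F17, 60G70.

*Key words and phrases.* Shorth, generalized quantile process, directional derivative, weighted approximation, scan statistic.

## 1. Introduction

The shorth of Andrews et al. (1972) estimates location from the shortest half of a sample and converges at the slow rate $n^{-1/3}$; see Kim and Pollard (1990). Grübel (1988) found that the *length* $\hat H_n(\alpha)$ of the shortest $\alpha$-fraction behaves much better. His main theorem gives a Gaussian weak limit for $n^{1/2}(\hat H_n-H)$ on a fixed interval $[\alpha_0,\alpha_1]\subset(0,1)$. It assumes a positive, symmetric, unimodal density whose derivative is bounded away from zero near the relevant quantiles.

The most general extension known to us is the theory of generalized quantile processes of Einmahl and Mason (1992). It allows other classes of sets, and it allows several minimizing sets, in which case the limit is a maximum of Gaussian variables. Its conditions are sufficient ones, and they include smoothness of $H$ and a continuity requirement on the minimizers. Polonik (1997) added Bahadur–Kiefer approximations.

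We determine how far Grübel's theorem extends in two directions. The first concerns the distribution. We obtain a limit at almost every $\alpha$ without any assumption. We then characterize, among all distributions, those for which there is a Gaussian limit, a continuous limit or a limit in $L^s$. For Gaussian and continuous limits, the sufficiency of our conditions is close to the work of Einmahl and Mason, and the new part is the converse. The $L^s$ statement parallels the $L^1$ theorem of Beare and Kaji (2025) for ordinary quantiles.

The second direction concerns the range of $\alpha$. An approximation in the unweighted supremum norm does not identify the law of $\hat H_n(\alpha)$ when $\alpha(1-\alpha)\to0$. For a class of regular unimodal densities we divide the error by the standard deviation and find exactly where the Gaussian approximation survives. For normal samples the conditions are $n^{1/5}\alpha\to\infty$ and $n(1-\alpha)\to\infty$. When $\alpha$ is proportional to $n^{-1/5}$, the limit is the minimum of a stationary Gaussian process plus a parabola. When $n^{-1}\ll\alpha\ll n^{-1/5}$, it is a Gumbel law.

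The results are stated in Section 2 and proved in Section 3. Section 4 contains examples and an extension to Donsker classes of sets.

## 2. Notation and the results

Let $X_1,X_2,\ldots$ be independent with an arbitrary distribution function $F$ and left continuous quantile function $Q$. For $0<\alpha<1$ put
$$G(\lambda)=\sup_xP(x\le X_1\le x+\lambda),\qquad H(\alpha)=\inf\{\lambda\ge0:G(\lambda)\ge\alpha\}.$$
Let $\hat G_n$ and $\hat H_n$ be the same functions for the empirical distribution, and let $Z_n=n^{1/2}(\hat H_n-H)$.

We describe intervals on the quantile scale. On $T=\{t=(u,v):0\le u\le v\le1\}$ define
$$p(t)=v-u,\qquad \ell(t)=Q(v)-Q(u+)\quad(u<v),\qquad \ell(u,u)=0 .$$
The function $\ell:T\to[0,\infty]$ is lower semicontinuous. The interval $[Q(u+),Q(v)]$ has probability at least $v-u$, and $\ell(F(x-),F(y))\le y-x$ for $x\le y$. Hence $H(\alpha)=\min\{\ell(t):p(t)\ge\alpha\}$, and
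$$M(\alpha)=\{t\in T:p(t)\ge\alpha,\ \ell(t)=H(\alpha)\}$$
is nonempty and compact. If $H'(\alpha)>0$, then $p=\alpha$ on $M(\alpha)$, and the points of $M(\alpha)$ correspond one-to-one to the shortest closed intervals of probability $\alpha$. Continuity of $M$ refers to the Hausdorff metric.

Let $B$ be a Brownian bridge and put $g(u,v)=B(v)-B(u)$. Wherever $H$ is differentiable, define
$$Z(\alpha)=-H'(\alpha)\max_{t\in M(\alpha)}g(t).\tag{1}$$
This form of the limit is due to Einmahl and Mason (1992). Our first result shows that it applies to every distribution.

**Theorem 1.** *For every $F$ there is a set $\mathscr E\subset(0,1)$ of Lebesgue measure 1 on which the finite-dimensional distributions of $Z_n$ converge to those of $Z$.*

Let $J\subset(0,1)$ be an open interval, and let $I$ range over its compact subintervals. The space $D_l(I)$ of left continuous functions with right limits carries the Skorohod topology.

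**Theorem 2.** *Let $F$ be arbitrary.*

(i) *Let $1\le s<\infty$. Then $Z_n$ converges in distribution in $L^s(I)$ for every $I$ if and only if $H$ is absolutely continuous on every $I$, with $H'\in L^s(I)$.*

(ii) *$Z_n$ converges in distribution in $D_l(I)$ to a process with continuous paths for every $I$ if and only if $H\in C^1(J)$ and $M$ is continuous at every $\alpha\in J$ with $H'(\alpha)>0$.*

*In both cases the limit is $Z$.*

Our main result identifies all distributions for which Grübel's conclusion holds.

**Theorem 3.** *Let $F$ be arbitrary.*

(i) *Fix $\alpha\in(0,1)$. Then $Z_n(\alpha)\to_{\mathscr D}N(0,\tau^2)$ for some $\tau>0$ if and only if $H$ is differentiable at $\alpha$, $H'(\alpha)>0$ and $M(\alpha)$ is a singleton.*

(ii) *$Z_n$ converges in distribution in $D_l(I)$ to a Gaussian process for every $I$ if and only if $H\in C^1(J)$ and $M(\alpha)$ is a singleton for every $\alpha\in J$ with $H'(\alpha)>0$. The limit then has mean 0 and covariance*
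$$H'(\alpha)H'(\beta)\,[P(X_1\in A_\alpha\cap A_\beta)-\alpha\beta],$$
*where $A_\alpha$ is a shortest closed interval of probability at least $\alpha$.*

For fractions that vary with $n$ we do need assumptions. Suppose that $F$ has a density $f$ such that, for some $c,\rho>0$,
$$f(x)=1-(c+o(1))|x|^\rho\quad(x\to0),\qquad \sup_{|x|\ge\delta}f(x)<1\quad\text{for all }\delta>0.\tag{2}$$
Any other position and height of the mode can be reduced to these by an affine change of the data. Put
$$\varphi(x)=\int_{-1/2}^{1/2}(|x+s|^\rho-|s|^\rho)\,ds,\qquad \pi_k(\psi)=\frac{e^{-\psi}\psi^k}{k!},\qquad \mu_k(\psi)=\Big(1-\frac\psi k\Big)\pi_k(\psi),$$
and let $W$ be a two-sided standard Brownian motion.

**Theorem 4.** *Assume (2), and let $k=k_n$ be integers with $k\to\infty$ and $k/n\to0$. Put*
$$L_n=\hat H_n((k+1)/n)=\min_i(X_{i+k:n}-X_{i:n}),\qquad r_n=k^{1/2}(k/n)^\rho .$$

(i) *If $r_n\to\infty$, then $nk^{-1/2}(L_n-H(k/n))\to_{\mathscr D}N(0,1)$.*

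(ii) *If $r_n\to r\in(0,\infty)$, then*
$$nk^{-1/2}(L_n-H(k/n))\to_{\mathscr D}\min_{x\in\mathbb R}\{W(x+\tfrac12)-W(x-\tfrac12)+cr\varphi(x)\},$$
*and this limit is not normal.*

(iii) *If $r_n\to0$, let $\psi_n$ be the smallest positive root of*
$$2\Gamma(1+1/\rho)\,n\mu_k(\psi)=(c(k-\psi))^{1/\rho}.$$
*Then, for all $y\in\mathbb R$,*
$$P\big((k-\psi_n)(nL_n/\psi_n-1)>y\big)\to\exp(-e^y).$$

For the uniform result, put $m=F(0)$. Assume in addition that $\{f>0\}$ is an open interval on which $f$ is continuous, and that at its points $x\neq0$ the density is continuously differentiable with
$$c_1|F(x)-m|^{\rho-1}\le-\operatorname{sgn}(x)\frac{F(x)(1-F(x))f'(x)}{f(x)^2}\le c_2|F(x)-m|^{\rho-1},\tag{3}$$
where $c_1,c_2>0$. In the tails, the upper bound is the condition of Csörgő and Révész (1978). After rescaling, the normal, logistic and Cauchy laws satisfy (2) and (3) with $\rho=2$, and the Laplace law does so with $\rho=1$.

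**Theorem 5.** *Assume (2) and (3), and let $0<\alpha_{0,n}<1/2<\alpha_{1,n}<1$. The samples can be constructed jointly with Brownian bridges $B_n$ so that*
$$\sup_{\alpha_{0,n}\le\alpha\le\alpha_{1,n}}\frac{|Z_n(\alpha)/H'(\alpha)-B_n(\alpha)|}{(\alpha(1-\alpha))^{1/2}}\to_P0\tag{4}$$
*if and only if $n\alpha_{0,n}^{2\rho+1}\to\infty$ and $n(1-\alpha_{1,n})\to\infty$.*

## 3. Proofs

**3.1.** We first express $\hat H_n$ through a functional whose directional derivative can be computed. For $q:T\to\mathbb R$ put
$$\Theta(q)(\alpha)=\inf\{\ell(t):q(t)\ge\alpha\},$$
so that $H=\Theta(p)$. Write $X_i=Q(U_i)$ with $U_i$ uniform. Let $P_n$ be the empirical measure of the $U_i$, and put $p_n(u,v)=P_n(u,v]$.

Then $\hat H_n=\Theta(p_n)$. Indeed, $u<U_i\le v$ implies $Q(u+)\le X_i\le Q(v)$, which gives one inequality. For the other, take $v=U_{j:n}$ and let $u\uparrow U_{i:n}$.

Put $\varepsilon=\varepsilon_n=n^{-1/2}$ and write $p_n=p+\varepsilon g_n$. In Sections 3.1–3.3 we use versions of the samples for which $g_n\to g$ uniformly on $T$, almost surely [Shorack and Wellner (1986), Chapter 3]. Lemmas 6 and 7 concern a fixed outcome with this property. With $C=\sup_n\|g_n\|_\infty$, we have for large $n$, locally uniformly in $\alpha$,
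$$H(\alpha-C\varepsilon)\le\hat H_n(\alpha)\le H(\alpha+C\varepsilon).\tag{5}$$
Lower semicontinuity of $\ell$ gives
$$\liminf p(t_j)\ge\alpha,\ \ \limsup\ell(t_j)\le H(\alpha)\quad\Longrightarrow\quad\text{all cluster points of }(t_j)\text{ lie in }M(\alpha).\tag{6}$$
Consequently $H$ is left continuous. At a continuity point $\alpha$ of $H$, the map $M$ is upper semicontinuous, and it is continuous if $M(\alpha)$ is a singleton. Write $\bar g(\alpha)=\max_{M(\alpha)}g$.

**Lemma 6.** *Let $H$ be continuous at $\alpha$, let $\alpha_n\to\alpha$ and let $\eta>0$. For all large $n$,*
$$\hat H_n(\alpha_n)\ge H(\alpha_n-\varepsilon(\bar g(\alpha)+\eta)).$$
*If $M$ is also continuous at $\alpha$, then for all large $n$,*
$$\hat H_n(\alpha_n)\le H(\alpha_n-\varepsilon(\bar g(\alpha)-\eta)).$$

*Proof.* Suppose the first inequality fails along a subsequence. Then there are $t_n$ with $p_n(t_n)\ge\alpha_n$ and $\ell(t_n)<H(\alpha_n-\varepsilon(\bar g(\alpha)+\eta))$. The latter forces $p(t_n)<\alpha_n-\varepsilon(\bar g(\alpha)+\eta)$, so $g_n(t_n)>\bar g(\alpha)+\eta$. This contradicts (6).

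For the second inequality, let $t$ maximize $g$ on $M(\alpha)$. Choose $t_n\in M(\alpha_n-\varepsilon(\bar g(\alpha)-\eta))$ with $t_n\to t$. Eventually $g_n(t_n)\ge\bar g(\alpha)-\eta$, and then $p_n(t_n)\ge\alpha_n$. □

At almost every level the continuity of $M$ can be dispensed with. We apply the tangency argument behind envelope theorems [Milgrom and Segal (2002)] to countably many localized problems at once.

**Lemma 7.** *There is a nonrandom set $\mathscr E$ of measure 1 such that $Z_n(\alpha)\to-H'(\alpha)\bar g(\alpha)$ for all $\alpha\in\mathscr E$.*

*Proof.* Let $S$ run through the closed balls of $T$ with positive rational radius and centre in a countable dense set. The functions
$$H_S(\alpha)=\inf\{\ell(t):t\in S,\ p(t)\ge\alpha\}\in[0,\infty]$$
are nondecreasing, and $H_S\ge H$. Let $\mathscr E$ consist of those $\alpha$ at which $H$ is differentiable and at which every $H_S$ with $H_S(\alpha)<\infty$ is finite nearby and differentiable. By Lebesgue's theorem on monotone functions, $\mathscr E$ has measure 1.

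Let $\alpha\in\mathscr E$ and $\eta>0$, and let $t$ maximize $g$ on $M(\alpha)$. Choose $S\ni t$ with $g>\bar g(\alpha)-\eta/2$ on $S$. The nonnegative function $H_S-H$ vanishes at $\alpha$, so $H_S'(\alpha)=H'(\alpha)$. For large $n$ we have $g_n\ge\bar g(\alpha)-\eta$ on $S$, and hence
$$\hat H_n(\alpha)\le H_S(\alpha-\varepsilon(\bar g(\alpha)-\eta))=H(\alpha)-\varepsilon H'(\alpha)(\bar g(\alpha)-\eta)+o(\varepsilon).$$
The first part of Lemma 6 gives the matching lower bound. □

*Proof of Theorem 1.* By Lemma 7, almost surely $Z_n\to Z$ at all points of $\mathscr E$. □

**3.2.** For the converses we note that if $t\ne t'$ and $p(t)=p(t')=\alpha$, then $g(t)$ and $g(t')$ both have variance $\alpha(1-\alpha)$, and their correlation is less than 1.

*Proof of Theorem 2(i).* Suppose $H$ satisfies the condition. By (5),
$$|Z_n(\alpha)|\le\varepsilon^{-1}[H(\alpha+C\varepsilon)-H(\alpha-C\varepsilon)],$$
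and the right side converges to $2CH'$ in $L^s(I)$. Lemma 7 and Vitali's theorem give $Z_n\to Z$ in $L^s(I)$ almost surely.

Conversely, suppose $Z_n$ converges in distribution in $L^s(I)$. Put $\Delta_n(\alpha)=\varepsilon^{-1}[H(\alpha)-H(\alpha-\varepsilon)]$. If $t\in M(\alpha-\varepsilon)$ and $p_n(t)\ge\alpha$, then $Z_n(\alpha)\le-\Delta_n(\alpha)$. The variable $np_n(t)$ is binomial with success probability at least $\alpha-\varepsilon$. By the Berry–Esseen theorem there is therefore an $\eta>0$ such that, for large $n$,
$$P(|Z_n(\alpha)|\ge\Delta_n(\alpha))\ge2\eta\quad\text{for all }\alpha\in I.$$
For a Borel set $A\subset I$, the variable $\int_A\Delta_n^s1\{|Z_n|\ge\Delta_n\}$ is at most $\int_A\Delta_n^s$ and has mean at least $2\eta\int_A\Delta_n^s$. Thus
$$P\Big(\int_A|Z_n|^s\ge\eta\int_A\Delta_n^s\Big)\ge\eta .$$
By tightness there is a compact $\mathscr C\subset L^s(I)$ with $P(Z_n\in\mathscr C)>1-\eta$ for all $n$. The two events intersect, so
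$$\int_A\Delta_n^s\le\eta^{-1}\sup_{z\in\mathscr C}\int_A|z|^s .$$
Hence the functions $\Delta_n^s$ are uniformly integrable. Since $\Delta_n\to H'$ almost everywhere, this convergence also holds in $L^s(I)$. By left continuity, $\int_a^b\Delta_n\to H(b)-H(a)$ for $[a,b]\subset I$. Therefore $H(b)-H(a)=\int_a^bH'$. □

*Proof of Theorem 2(ii).* Suppose the condition holds, and let $\alpha_n\to\alpha\in J$. Then $Z_n(\alpha_n)\to Z(\alpha)$, by (5) if $H'(\alpha)=0$ and by Lemma 6 otherwise. As this holds for all such sequences, $Z$ is continuous and the convergence is locally uniform.

Conversely, suppose there is a continuous limit on every $I$. The embedding of $D_l(I)$ in $L^1(I)$ is continuous, so $H$ is locally absolutely continuous on $J$ by part (i). Fix $\alpha\in J$. Continuity of the limit gives, for each $\eta>0$,
$$\lim_{\delta\to0}\limsup_nP\Big(\sup_{|\beta-\alpha|\le\delta}|Z_n(\beta)-Z_n(\alpha)|>\eta\Big)=0 .$$
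Together with Lemma 7, this shows that $Z_n(\alpha)$ is Cauchy in probability. Its limit $Z^*$ satisfies
$$Z(\beta)\to_PZ^*\ \text{ as }\beta\to\alpha\text{ in }\mathscr E,\qquad Z_n(\alpha_n)\to_PZ^*\ \text{ whenever }\alpha_n\to_P\alpha.\tag{7}$$

*Continuity of $H'$.* Every sequence $\beta_j\to\alpha$ in $\mathscr E$ has a subsequence along which $H'(\beta_j)\to\kappa\in[0,\infty]$ and $M(\beta_j)\to M^*$, a nonempty compact set. If $\kappa>0$, then $p=\alpha$ on $M^*$, so $\max_{M^*}g>0$ with positive probability. By (7), $\kappa$ is therefore finite, and
$$Z^*=-\kappa\max_{M^*}g\quad\text{a.s.}\tag{8}$$
The supremum $\xi$ of a bounded centred Gaussian process with maximal variance $\sigma^2>0$ satisfies $y^{-2}\log P(\xi>y)\to-1/(2\sigma^2)$ as $y\to\infty$ [Marcus and Shepp (1972)]. Thus either $Z^*=0$ and $\kappa=0$, or the tail of $-Z^*$ determines $\kappa^2\alpha(1-\alpha)$. In both cases $\kappa$ does not depend on the sequence. The restriction of $H'$ to $\mathscr E\cap J$ therefore extends continuously to $J$. By absolute continuity, $H\in C^1(J)$ and $\kappa=H'(\alpha)$.

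*Continuity of $M$.* Suppose that $H'(\alpha)>0$ and that $M$ is discontinuous at $\alpha$. Since $M$ is upper semicontinuous, there are $t\in M(\alpha)$, $\delta>0$ and $\beta_j\to\alpha$ with $\operatorname{dist}(t,M(\beta_j))>\delta$. For the same reason this inequality persists near $\beta_j$, so we may take $\beta_j\in\mathscr E$. We then obtain (8) with $t\notin M^*$.

Consider the random level $\alpha_n=p_n(t)=\alpha+\varepsilon g_n(t)$. We have $\hat H_n(\alpha_n)\le\ell(t)=H(\alpha)$, so
$$Z_n(\alpha_n)\le\varepsilon^{-1}[H(\alpha)-H(\alpha_n)]\to-\kappa g(t).$$
By (7) and (8), $\max_{M^*}g\ge g(t)$ almost surely.

On the other hand, write $g(t')=\varrho(t')g(t)+R(t')$ for $t'\in M^*$, where $\varrho(t')$ is the correlation. The process $R$ is bounded and independent of $g(t)$, and $\max_{M^*}\varrho<1$ by compactness. With positive probability $g(t)$ is so large that $g(t)>\max_{M^*}g$. This is a contradiction. □

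**3.3.** We turn to Gaussian limits. Comparison of quantile functions shows:
$$\text{if }\xi\ge\xi'\text{ a.s. and both are normal, possibly degenerate, then }\operatorname{var}\xi=\operatorname{var}\xi'.\tag{9}$$
Suppose $H'(\alpha)>0$ and $M(\alpha)$ contains $t\ne t'$. Then $\bar g(\alpha)$ dominates both $g(t)$ and $(g(t)+g(t'))/2$, whose variances differ. So in this case $Z(\alpha)$ is not normal.

*Proof of Theorem 3.* (i) Sufficiency follows from Lemma 6.

Suppose that $Z_n(\alpha)\to_{\mathscr D}N(0,\tau^2)$, so that $P(Z_n(\alpha)\le0)\to1/2$. If $p(t)>\alpha$ for some $t\in M(\alpha)$, then eventually $Z_n(\alpha)\le0$. Hence $p=\alpha$ on $M(\alpha)$. Also, eventually $Z_n(\alpha)\le0$ on the event $\{\bar g(\alpha)>0\}$, whose probability exceeds $1/2$ if $M(\alpha)$ has two points. Hence $M(\alpha)=\{t\}$.

Next we show that $H$ is continuous at $\alpha$. Along a subsequence, $\hat H_n(\alpha)\to H(\alpha)$ almost surely. Take such an outcome with $g(t)<0$, and choose $t_n$ with $p_n(t_n)\ge\alpha$ and $\ell(t_n)\to H(\alpha)$. By (6), $t_n\to t$. So eventually $g_n(t_n)<0$, $p(t_n)>\alpha$ and $\ell(t_n)\ge H(\alpha+)$. Thus $H(\alpha+)=H(\alpha)$.

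Both parts of Lemma 6 now apply. Put $e_n(y)=\varepsilon^{-1}[H(\alpha+\varepsilon y)-H(\alpha)]$. Eventually $Z_n(\alpha)\le e_n(y)$ on $\{-g(t)<y\}$, and $Z_n(\alpha)\ge e_n(y)$ on $\{-g(t)>y\}$. The distribution functions of $Z_n(\alpha)$ converge uniformly, so with $\Phi$ the standard normal distribution function,
$$\Phi(e_n(y)/\tau)\to\Phi\big(y/(\alpha(1-\alpha))^{1/2}\big).$$
Take $y=\pm1$. Since $H$ is monotone and $\varepsilon_{n+1}/\varepsilon_n\to1$, the derivative $H'(\alpha)$ exists and equals $\tau/(\alpha(1-\alpha))^{1/2}$.

(ii) Sufficiency and the covariance follow from Theorem 2(ii) and (1).

Conversely, let $Y$ be a Gaussian limit on $I$. By Theorem 2(i), $H$ is continuous on $J$, so all jumps of $Z_n$ are upward. This property defines a closed subset of $D_l(I)$, so all jumps of $Y$ are upward.

By Theorem 1, $Y(\alpha)$ has the law of $Z(\alpha)$ for all but countably many $\alpha\in\mathscr E\cap I$. At these points the remark after (9) shows that $H'(\alpha)=0$ or $M(\alpha)$ is a singleton. In either case $EY(\alpha)=0$. By left continuity, $Y$ is centred throughout the interior of $I$. There $Y$ and $-Y$ have the same law, so $Y$ has no jumps there.

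Every compact subinterval of $J$ lies in the interior of another, so the limits are continuous and Theorem 2(ii) applies. It gives $H\in C^1(J)$ and shows that $Z(\alpha)$ is normal for every $\alpha\in J$. The remark after (9) completes the proof. □

**3.4.** From now on (2) is assumed. The letter $K$ denotes positive constants that depend only on $F$ and on explicitly fixed parameters. Let $\nu_n$ be $P_n$ minus Lebesgue measure on $[0,1]$. For an interval $S$, let $\|\nu_n\|_S$ be the supremum of $|\nu_n(A)|$ over intervals $A\subset S$. Put
$$V_n(y)=(n/y)^{1/2}\sup_{j\in\mathbb Z}(1+|j|)^{-\rho/2}\|\nu_n\|_{[m+jy,\,m+(j+1)y]} .$$
If an interval $A$ has length at most $5y$ and all its points lie within distance $d$ of $m$, then
$$|\nu_n(A)|\le KV_n(y)(1+d/y)^{\rho/2}(y/n)^{1/2}.\tag{10}$$

**Lemma 8.** *Fix $s\ge2$ and let $ny\ge1$. If $S$ has length $|S|\le y$, then $E\|\nu_n\|_S^s\le K(y/n)^{s/2}$. Moreover, $EV_n(y)^2\le K$.*

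*Proof.* Given $N=nP_n(S)$, the points in $S$ form a uniform sample. If $D_N$ is its Kolmogorov distance from the uniform law on $S$, then
$$n\|\nu_n\|_S\le2ND_N+\big|N-n|S|\big|.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, $E(ND_N)^s\le KEN^{s/2}$. By Rosenthal's inequality, $E|N-n|S||^s$ and $EN^{s/2}$ are at most $K(ny)^{s/2}$. For the last assertion, take $s>\max(2,2/\rho)$ and sum the $s$th moments over $j$. □

We also use the fact that the total variation distance between the binomial$(n,\delta)$ and Poisson$(n\delta)$ laws is at most $\delta$ [Barbour and Hall (1984)]. Thus the observations in a set of probability $\delta$ may be replaced by a Poisson process with intensity $nf$ on that set, changing probabilities by at most $\delta$.

*Proof of Theorem 4(i) and (ii).* Let $\lambda\to0$, and consider the windows $A(x)=[(x-\frac12)\lambda,(x+\frac12)\lambda]$. We have
$$\lambda-P(X_1\in A(x))=\lambda\int_{x-1/2}^{x+1/2}(1-f(\lambda s))\,ds,$$
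and (2) implies $1-f(s)\ge(|s|\wedge1)^\rho/K$. It follows that
$$\frac{G(\lambda)-P(X_1\in A(x))}{c\lambda^{1+\rho}}\to\varphi(x)\quad\text{locally uniformly},\tag{11}$$
and that, for a fixed $x_0$ and small $\lambda$, the left side is at least $(|x|\wedge\lambda^{-1})^\rho/K$ when $|x|\ge x_0$.

Since $\varphi(x)>0$ for $x\ne0$, the maximizing windows have $x\to0$. Extending such a window, and using $f\le1$ for the opposite bound, we get $G(\lambda')-G(\lambda)\sim\lambda'-\lambda$ when $0\le\lambda<\lambda'\to0$.

Now fix $y$ and take $\lambda=H(k/n)+yk^{1/2}/n$. As $G(H(k/n))=k/n$, we obtain
$$n\lambda\sim k,\qquad nG(\lambda)=k+y_nk^{1/2}\quad\text{with }y_n\to y.$$
Put
$$Y_n(x)=\frac{\#\{i\le n:X_i\in A(x)\}-nP(X_1\in A(x))}{k^{1/2}},\qquad d_n(x)=\frac{n[G(\lambda)-P(X_1\in A(x))]}{k^{1/2}} .$$
Then
$$L_n\le\lambda\iff\sup_x\,[Y_n(x)-d_n(x)]>-y_n.\tag{12}$$

By the Poisson replacement and Donsker's theorem, $Y_n$ converges weakly on compact intervals to $Y(x)=W(x+\frac12)-W(x-\frac12)$. By (11), $d_n/r_n\to c\varphi$ locally uniformly. For $|x|\ge x_0$, the lower bound after (11) and inequality (10) give
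$$d_n(x)\ge r_n(|x|\wedge\lambda^{-1})^\rho/K,\qquad |Y_n(x)|\le KV_n(\lambda)\big(1+(|x|\wedge\lambda^{-1})\big)^{\rho/2}.$$
Here $V_n(\lambda)=O_P(1)$ and $r_n$ is bounded away from 0. So with probability arbitrarily close to 1, the supremum in (12) may be restricted to a fixed compact interval.

In case (ii) the supremum therefore converges in distribution to $\max_x[Y(x)-cr\varphi(x)]$. This maximum is finite because $Y(x)=o(|x|^\rho)$ almost surely.

In case (i), $d_n$ is nonnegative, vanishes at a point tending to 0, and tends to infinity uniformly outside each neighbourhood of 0. So the supremum is $Y_n(0)+o_P(1)$.

Both limit statements now follow from (12) and the symmetry of $W$. Finally, the maximum in case (ii) dominates $Y(0)$ and $[Y(0)+Y(1)-cr\varphi(1)]/2$, which have variances $1$ and $1/2$. By (9) it is not normal. □

**3.5.** Below the threshold many windows compete, and we need an estimate for the Poisson scan statistic that is uniform in $k$. Its method, counting first exceedances by a random walk argument, goes back to Alm (1983) and Janson (1984). We include a proof of the form needed here.

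For a unit rate Poisson process on $\mathbb R$, call a set of $k+1$ points with diameter at most $\psi$ a *cluster*. Let $q(\tau)$ be the probability that a given interval of length $\tau$ contains a cluster.

**Lemma 9.** *Let $\psi>0$ and $z=(k-\psi)/k^{1/2}\ge5$. Then*
$$q(3\psi)\le12/z^2,\qquad q(\tau)\le3\tau\mu_k(\psi)\quad(\tau>0).$$
*If $z\to\infty$ and $\tau\mu_k(\psi)\to\kappa\in(0,\infty)$, then $\psi/\tau\to0$ and $q(\tau)\to1-e^{-\kappa}$.*

*Proof.* Let $N$ be the counting measure of the process. A cluster in $(0,3\psi]$ forces $\sup_{x\le3\psi}|N(0,x]-x|\ge(k-\psi)/2$. Kolmogorov's inequality gives the first bound.

Call $x$ *fresh* if $N(x-\psi,x]>k$ but $N(s-\psi,s]\le k$ for all $s\in[x-\psi,x)$. Fresh points are points of the process, and any two are more than $\psi$ apart.

Condition on a point at $x$. It is fresh exactly when $(x-\psi,x)$ contains $k$ points and, as the window moves back by $\psi$, the number of points gained never exceeds the number of these $k$ points lost. Given $N'=N(x-2\psi,x-\psi]$, the gains and losses occur in uniformly random order. By the ballot theorem the required probability is $(k+1-N')^+/(k+1)$. The Mecke formula shows that fresh points have intensity
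$$\mu^*=\pi_k(\psi)\,E(k+1-N')^+/(k+1).$$
Since $0\le E(k+1-N')^+-(k+1-\psi)\le\psi^{1/2}$,
$$k/(k+1)\le\mu^*/\mu_k(\psi)\le1+2/z .$$

If $(0,\tau]$ contains a cluster and $(-2\psi,0]$ does not, then $(0,\tau]$ contains a fresh point. By independence, $q(\tau)(1-q(2\psi))\le\tau\mu^*$, which gives the second bound.

For the limit, let $\xi_j$ indicate a fresh point in $((j-1)\psi,j\psi]$, for $1\le j\le\tau/\psi$. Then $E\xi_j=\psi\mu^*\le q(2\psi)\to0$, whence $\psi/\tau\to0$. Each $\xi_j$ is independent of $\{\xi_i:|i-j|\ge3\}$. If $x$ is fresh, a fresh point in one of the next two blocks requires a cluster in $(x,x+3\psi]$. Hence $E\xi_j\xi_{j+i}\le\psi\mu^*q(3\psi)$ for $i=1,2$.

The Chen–Stein bound [Arratia, Goldstein and Gordon (1989), Theorem 1] yields
$$\Big|P\Big(\sum\xi_j=0\Big)-e^{-\sum E\xi_j}\Big|\le\sum_{|i-j|\le2}E\xi_iE\xi_j+\sum_{1\le|i-j|\le2}E\xi_i\xi_j\le9\tau\mu^*q(3\psi)\to0 .$$
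A fresh point in $(\psi,\tau]$ produces a cluster in $(0,\tau]$. Together with the implication above, this gives
$$\Big|q(\tau)-P\Big(\sum\xi_j>0\Big)\Big|\le q(2\psi)+2\psi\mu^*\to0.\qquad\square$$

*Proof of Theorem 4(iii).* Consider the ratio of the left side to the right side in the equation for $\psi_n$. It vanishes at $\psi=0$. At $\psi=k-zk^{1/2}$, with $z>0$ fixed, Stirling's formula shows that it has order $r_n^{-1/\rho}\to\infty$. Thus $\theta=k-\psi_n$ satisfies $\theta/k^{1/2}\to\infty$. Put
$$\omega=(c\theta)^{-1/\rho},\qquad\gamma=1/(2\Gamma(1+1/\rho)),$$
so that $n\omega\mu_k(\psi_n)=\gamma$.

Fix $y$, and put $\lambda=\psi_n(1+y/\theta)/n$. For $0\le s<\theta$ let
$$\psi(s)=n\lambda(1-s/\theta)=\psi_n(1+x/\theta),\qquad x=y-s-ys/\theta\le2|y|-s .$$
Then
$$\log\frac{\pi_k(\psi(s))}{\pi_k(\psi_n)}=x+k\Big[\log\Big(1+\frac x\theta\Big)-\frac x\theta\Big]\le x,\qquad \frac{k-\psi(s)}{\theta}=1-\frac{x\psi_n}{\theta^2}.\tag{13}$$
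Since $k/\theta^2\to0$, we have $(k-\psi(s))/k^{1/2}\to\infty$ uniformly in $s$. Also $n\omega\mu_k(\psi(s))$ tends to $\gamma e^{y-s}$ for fixed $s$, and is at most $K(1+s)e^{-s}$ for all $s$.

From now on, clusters have diameter at most $\lambda$. For fixed $d>0$, let $q_n(d,s)$ be the probability of a cluster in an interval of length $d\omega$ for a Poisson process of intensity $n(1-s/\theta)$. After rescaling, Lemma 9 gives $\lambda/\omega\to0$ and
$$q_n(d,s)\to1-\exp(-\gamma de^{y-s})\quad(s\text{ fixed}),\qquad q_n(d,s)\le Kd(1+s)e^{-s}\quad(0\le s<\theta).\tag{14}$$

The event $\{L_n>\lambda\}$ says that the sample has no cluster. Choose $\delta$ so small that $c\delta^\rho<1$ and $1-f(x)\ge c|x|^\rho/2$ on $[-\delta,\delta]$. We treat three regions.

*Far from the mode.* For some $\eta\in(0,1)$ we have $f\le1-\eta$ outside $[-\delta/2,\delta/2]$. Condition on the leftmost point of a cluster and apply Chernoff's binomial bound. With $\psi=\psi(\eta\theta)$, the probability of a cluster not contained in $[-\delta,\delta]$ is, for large $n$, at most
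$$ne^{-\psi}(e\psi/k)^k\le enk^{1/2}\pi_k(\psi)\le K\theta^{2+1/\rho}e^{-\eta\theta}\to0 .$$
Here we used (13), $n\pi_k(\psi_n)=\gamma k/(\omega\theta)$ and $k\le\theta^2$. On $[-\delta,\delta]$ we now replace the sample by a Poisson process of intensity $nf$, at a cost of at most $2\delta$.

*The intermediate region.* Let $R$ be a positive integer. A cluster not contained in $[-(R+1)\omega,(R+1)\omega]$ lies in one of the sets $\pm[j\omega,(j+2)\omega]\cap[-\delta,\delta]$ with $R\le j\le\delta/\omega$. On this set $f\le1-j^\rho/(2\theta)$. Cluster probabilities increase with the intensity, so by (14) the total probability is at most
$$K\sum_{j\ge R}(1+j^\rho)e^{-j^\rho/2}.$$

*The central region.* On $[-R-1,R+1]$ we have $\theta(1-f(\omega x))\to|x|^\rho$ uniformly. Divide this interval into finitely many cells, and scale them by $\omega$. A cluster that crosses a given cell boundary lies in a given interval of length $2\lambda$. By the first bound of Lemma 9, such clusters have probability tending to 0.

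Different cells are independent. In each, bound the intensity above and below by constants and apply (14). On refining the partition, we find that the probability of no cluster in the central region tends to
$$\exp\Big(-\gamma e^y\int_{-R-1}^{R+1}e^{-|x|^\rho}dx\Big).$$
Let $R\to\infty$ and then $\delta\to0$. Since $\int_{\mathbb R}e^{-|x|^\rho}dx=1/\gamma$, we obtain $P(L_n>\lambda)\to\exp(-e^y)$. □

**3.6.** Assume now (3) as well. Put $h=f\circ Q$ and $w(\alpha)=\alpha(1-\alpha)$. Condition (3) reads
$$-\operatorname{sgn}(u-m)(\log h)'(u)\asymp|u-m|^{\rho-1}/w(u).\tag{15}$$
So $h$ increases strictly on $(0,m]$, decreases strictly on $[m,1)$, and tends to 0 at both ends. On the quantile scale, the shortest interval of probability $\alpha$ is $C_\alpha=[u_\alpha,v_\alpha]$, where $v_\alpha-u_\alpha=\alpha$ and $h(u_\alpha)=h(v_\alpha)$.

These intervals are nested, their endpoints are 1-Lipschitz in $\alpha$, and $H'(\alpha)=1/h(v_\alpha)$ is increasing. By (2), both $m-u_\alpha$ and $v_\alpha-m$ lie in $[\alpha/K,\alpha]$. Implicit differentiation and (15) give
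$$\frac1{(\log H')'(\alpha)}=\frac1{|(\log h)'(u_\alpha)|}+\frac1{|(\log h)'(v_\alpha)|}\ge\frac{\alpha^{1-\rho}(u_\alpha+1-v_\alpha)}K\ge\frac{w(\alpha)}K.\tag{16}$$

As in Polonik (1997), we control the remainder by localizing the empirical optimizer. This requires a bound on the probability lost by a translation, with explicit dependence on $\alpha$. Translate $[Q(u_\alpha),Q(v_\alpha)]$ to the right by $x>0$. Write its image under $F$ as $A=[u_\alpha+a,v_\alpha+b]$, so that the loss is $D=a-b\ge0$. Left translations are treated symmetrically throughout.

**Lemma 10.** *If $a\le\alpha$, then $b^2\le Kw(\alpha)\alpha^{-\rho}D$. If $a\ge\alpha$, then $D\ge\alpha a^\rho/K$.*

*Proof.* Put $h_0=h(v_\alpha)$. If $a\le\alpha$, the left endpoint moves through a region where $f\ge h_0$, so $a\ge h_0x$. By (15), $-(\log h)'\ge\alpha^\rho/(Kw(\alpha))$ on $[v_\alpha,v_\alpha+\alpha]\cap(0,1)$. Since $b\le\alpha$,
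$$a\ge h_0x\ge\int_0^b\frac{h_0\,dy}{h(v_\alpha+y)}\ge b+\frac{\alpha^\rho b^2}{2Kw(\alpha)} .$$
This proves the first assertion.

At $a=\alpha$ it gives $(\alpha-D)^2\le K\alpha^{1-\rho}D$, and so $D\ge\alpha^{1+\rho}/K$. Further translation increases $D$, which settles the range $\alpha\le a\le2\alpha$.

If $a>2\alpha$, then, with $h(1)=0$,
$$\alpha-D\le H(\alpha)h(u_\alpha+a)\le\alpha h(u_\alpha+a)/h_0\le\alpha\exp(-a^\rho/K).$$
The last step follows from (15), because $[v_\alpha-m,u_\alpha+a-m]$ is a subinterval of $[0,a]$ of length at least $a/2$. As $a\le1$, the second assertion follows. □

**Proposition 11.** *For $\beta\in(0,1)$ put $w=w(\beta)$, $\sigma=(w/n)^{1/2}$ and $r=(nw)^{1/2}\beta^\rho$. With probability at least $1-Kr^{-1/15}$,*
$$\sup_{|\alpha-\beta|\le w/4}\Big|\frac{\hat H_n(\alpha)-H(\alpha)}{H'(\alpha)}+\nu_n(C_\alpha)\Big|\le Kr^{-1/15}\sigma .$$
*The constant $K$ does not depend on $n$ or $\beta$.*

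*Proof.* We may assume that $r$ exceeds a large constant. Note that $r\sigma=w\beta^\rho\le w$ and $nw\ge r^2$. Let $S_1$ and $S_2$ be the intervals of radius $5w$ around $u_\beta$ and $v_\beta$. We work on the event where
$$V_n(w)\le r^{1/3},\qquad \max\{\|\nu_n\|_{S_1},\|\nu_n\|_{S_2},|\nu_n(C_\beta)|\}\le r^{1/3}\sigma,\tag{17}$$
and
$$|\nu_n(S)|\le r^{-1/15}\sigma\quad\text{for all subintervals }S\text{ of }S_1\text{ or }S_2\text{ with }|S|\le r^{-1/3}w.\tag{18}$$
By Lemma 8 and Chebyshev's inequality, (17) fails with probability at most $Kr^{-2/3}$. Each $S$ in (18) lies in one of $Kr^{1/3}$ fixed intervals of length $2r^{-1/3}w$. By Lemma 8 with $s=4$, (18) fails with probability at most $Kr^{1/3}r^{-2/3}r^{4/15}=Kr^{-1/15}$.

Let $|\alpha-\beta|\le w/2$. Then $\alpha/\beta$ and $(1-\alpha)/(1-\beta)$ lie in $[1/2,3/2]$, and $|\nu_n(C_\alpha)|\le3r^{1/3}\sigma$. Put
$$a^*=\min\{\alpha,2(1-\alpha)\}\le3w(\alpha)\le9w/2.$$
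Consider a translate with $P_n(A)\ge P_n(C_\alpha)$. We claim that $a\le a^*$.

Suppose that $\alpha\le2/3$ and $a>a^*=\alpha$. Then $\alpha\asymp w\asymp\beta$, and Lemma 10, (10) and (17) give
$$(a/w)^\rho r\sigma/K\le D\le\nu_n(A)-\nu_n(C_\alpha)\le K(a/w)^{\rho/2}r^{1/3}\sigma .$$
Since $a/w\ge1/2$, this is impossible for large $r$.

Suppose that $\alpha>2/3$ and $a>a^*=2(1-\alpha)$. Then
$$P_n(A)-P_n(C_\alpha)\le P_n(v_\alpha,1]-P_n[u_\alpha,u_\alpha+a^*)\le-(1-\alpha)+2r^{1/3}\sigma<0,$$
which is again impossible. This proves the claim.

Both intervals on the right of the identity
$$P_n(A)-P_n(C_\alpha)=\nu_n(v_\alpha,v_\alpha+b]-\nu_n[u_\alpha,u_\alpha+a)-D\tag{19}$$
therefore lie in $S_1$ or $S_2$. Hence $D\le2r^{1/3}\sigma=2r^{-2/3}w\beta^\rho$. By Lemma 10, $b$ and $a=b+D$ are at most $Kr^{-1/3}w$. Split the two intervals into boundedly many pieces and apply (18) to (19). This gives a constant $K_1$ with
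$$0\le\hat G_n(H(\alpha))-\alpha-\nu_n(C_\alpha)\le K_1r^{-1/15}\sigma\qquad(|\alpha-\beta|\le w/2).\tag{20}$$

It remains to invert (20). For $|\alpha-\beta|\le w/4$ put
$$\alpha_\pm=\alpha-\nu_n(C_\alpha)\pm(K_1+3)r^{-1/15}\sigma .$$
For large $r$ we have $|\alpha_\pm-\alpha|\le Kr^{1/3}\sigma\le r^{-1/3}w\le w/4$. By (18), $|\nu_n(C_{\alpha_\pm})-\nu_n(C_\alpha)|\le2r^{-1/15}\sigma$. Thus (20) gives $\hat G_n(H(\alpha_-))<\alpha\le\hat G_n(H(\alpha_+))$, and so
$$H(\alpha_-)\le\hat H_n(\alpha)\le H(\alpha_+).$$
Finally, (16) yields
$$\Big|\frac{H(\alpha_\pm)-H(\alpha)}{H'(\alpha)}-(\alpha_\pm-\alpha)\Big|\le\frac{K(\alpha_\pm-\alpha)^2}w\le Kr^{-1/3}\sigma.\qquad\square$$

*Proof of Theorem 5.* Suppose both conditions hold. Apply Proposition 11 at all points
$$\beta=(9/8)^j\alpha_{0,n}\le\tfrac12\quad\text{and}\quad\beta=1-(9/8)^j(1-\alpha_{1,n})\ge\tfrac12,\qquad j=0,1,\ldots.$$
The corresponding intervals cover $[\alpha_{0,n},\alpha_{1,n}]$. Summing two geometric series,
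$$\sum_\beta r^{-1/15}\le K(n\alpha_{0,n}^{2\rho+1})^{-1/30}+K(n(1-\alpha_{1,n}))^{-1/30}\to0 .$$
Hence (4) holds with $-n^{1/2}\nu_n(C_\alpha)$ in place of $B_n(\alpha)$.

Now $n^{1/2}\nu_n(C_\alpha)$ is the empirical process of the independent uniform variables $\inf\{\alpha:U_i\in C_\alpha\}$. By the weighted approximation of Csörgő, Csörgő, Horváth and Mason (1986), such variables can be constructed with Brownian bridges $B_n'$ so that
$$\sup_{1/n\le\alpha\le1-1/n}(nw(\alpha))^{1/8}\,\frac{|n^{1/2}\nu_n(C_\alpha)-B_n'(\alpha)|}{w(\alpha)^{1/2}}=O_P(1).$$
Generate the $U_i$ from their conditional laws given these variables, and take $B_n=-B_n'$. Since $nw(\alpha)\to\infty$ uniformly on our range, (4) follows.

Conversely, assume (4). Suppose $n\alpha_{0,n}^{2\rho+1}$ is bounded along a subsequence. For a large constant $C$ and $k=\lceil Cn^{2\rho/(2\rho+1)}\rceil$, the level $(k+1)/n$ then eventually lies in the range. By (4), an affine transform of $L_n$ is asymptotically standard normal along the subsequence. This contradicts Theorem 4(ii) and the convergence of types theorem.

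Suppose instead that $n(1-\alpha_{1,n})\le j$ along a subsequence, where $j$ is a positive integer. The function $\hat H_n$ has the same value at $\alpha=1-j/n$ and at $\alpha'=\alpha-1/(2n)$. Thus $Z_n(\alpha)-Z_n(\alpha')$ is nonrandom. With $\kappa_n=H'(\alpha')/H'(\alpha)\le1$, (4) shows that the normal variable
$$n^{1/2}[B_n(\alpha)-\kappa_nB_n(\alpha')]$$
differs from a constant by $o_P(1)$. But its variance is at least $n\operatorname{var}(B_n(\alpha)\mid B_n(\alpha'))=j/(2j+1)$, a contradiction. □

## 4. Comparisons and extensions

**4.1.** Under Grübel's assumptions, $H(\alpha)=2Q((1+\alpha)/2)$ is continuously differentiable on an open interval containing $[\alpha_0,\alpha_1]$. The shortest intervals there are unique and nested. Theorem 3 therefore recovers his theorem, with covariance $H'(\alpha)H'(\beta)(\alpha\wedge\beta-\alpha\beta)$.

Convergence in $L^s$ needs far less. Suppose only that $F$ has a density bounded away from zero on compact sets. For $\alpha\in I$ the shortest intervals stay in a bounded set, and extending one by a small length $x$ adds probability at least $x/K$. So $H$ is locally Lipschitz. By Theorem 2(i), $Z_n\to_{\mathscr D}Z$ in $L^s(I)$ for all $s<\infty$, whatever the modes and discontinuities of the density.

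The condition on $M$ in Theorem 2(ii) does not follow from smoothness of $H$. For the uniform law on $[0,1/3]\cup[2,8/3]$ we have $H(\alpha)=\alpha$ on $(0,2/3)$. But $M$ is discontinuous at $1/3$, so there is no continuous limit near that level.

Directional derivatives of suprema and infima are treated in general by Cárcamo, Cuevas and Rodríguez (2020). Firpo, Galvao and Parker (2023) show that such derivatives need not be uniform in a parameter. In our problem the perturbation acts on the constraint, and Lemma 7 handles this without regularity assumptions.

**4.2.** Theorem 1 extends to generalized quantile processes. Let $\mathscr A$ be a Donsker class of sets for a law $P_0$, and let $\lambda:\mathscr A\to[0,\infty]$ be any function such that
$$H(\alpha)=\inf\{\lambda(A):A\in\mathscr A,\ P_0(A)\ge\alpha\}$$
is finite on $(0,1)$. Define $\hat H_n$ in the same way from the empirical measure.

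Take for $T$ the closure of $\{1_A:A\in\mathscr A\}$ in $L^1(P_0)$, which is compact. Put $p(t)=\int t\,dP_0$, and let $\ell$ be the lower semicontinuous envelope of $\lambda$. Then $H(\alpha-)\le\Theta(p)(\alpha)\le H(\alpha)$, so $H$ and $\Theta(p)$ agree almost everywhere, as do their derivatives.

Suppose the empirical measure is $P_0+\varepsilon g_n$, where $g_n\to g\in C(T)$ uniformly on $\mathscr A$. If $\|g_n-g\|_\infty<\eta_n\to0$, then
$$\Theta(p+\varepsilon(g+\eta_n))\le\hat H_n\le\Theta(p+\varepsilon(g-\eta_n)).$$
Lemma 7 used only compactness of $T$, continuity of $p$ and lower semicontinuity of $\ell$, so it applies to both bounds. The extended continuous mapping theorem [van der Vaart and Wellner (1996), Theorem 1.11.1] now gives Theorem 1, in outer probability if necessary, with $g$ the $P_0$-Brownian bridge. Thus, for a Donsker class, the Einmahl–Mason limit holds at almost every level with no smoothness or continuity condition.

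**4.3.** By passing to subsequences in Theorem 4, we obtain an exact criterion for intermediate fractions. Under (2), with $k\to\infty$ and $k/n\to0$, some affine transform of $L_n$ is asymptotically standard normal if and only if $k/n^{2\rho/(2\rho+1)}\to\infty$. At a mode with nonzero curvature, the interval must therefore contain many more than $n^{4/5}$ observations.

Unlike Theorems 1–3, Theorems 4 and 5 depend on regularity of the density, and we do not claim that (2) and (3) are necessary. We have not treated the limit laws for bounded $k$ or bounded $n-k$, nor Skorohod convergence to discontinuous non-Gaussian processes.

## References

Alm, S. E. (1983). On the distribution of the scan statistic of a Poisson process. In *Probability and Mathematical Statistics: Essays in Honour of Carl-Gustav Esseen*. Uppsala Univ.

Andrews, D. F., Bickel, P. J., Hampel, F. R., Huber, P. J., Rogers, W. H. and Tukey, J. W. (1972). *Robust Estimates of Location: Survey and Advances*. Princeton Univ. Press.

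Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: The Chen–Stein method. *Ann. Probab.* **17** 9–25.

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* **95** 473–480.

Beare, B. K. and Kaji, T. (2025). A necessary and sufficient condition for convergence in distribution of the quantile process in $L^1(0,1)$. arXiv:2502.01254. To appear in *Bernoulli*.

Cárcamo, J., Cuevas, A. and Rodríguez, L.-A. (2020). Directional differentiability for supremum-type functionals: Statistical applications. *Bernoulli* **26** 2143–2175.

Csörgő, M., Csörgő, S., Horváth, L. and Mason, D. M. (1986). Weighted empirical and quantile processes. *Ann. Probab.* **14** 31–85.

Csörgő, M. and Révész, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* **6** 882–894.

Einmahl, J. H. J. and Mason, D. M. (1992). Generalized quantile processes. *Ann. Statist.* **20** 1062–1078.

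Firpo, S., Galvao, A. F. and Parker, T. (2023). Uniform inference for value functions. *J. Econometrics* **235** 1680–1699.

Grübel, R. (1988). The length of the shorth. *Ann. Statist.* **16** 619–628.

Janson, S. (1984). Bounds on the distributions of extremal values of a scanning process. *Stochastic Process. Appl.* **18** 313–328.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

Marcus, M. B. and Shepp, L. A. (1972). Sample behavior of Gaussian processes. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2** 423–441.

Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica* **70** 583–601.

Polonik, W. (1997). Minimum volume sets and generalized quantile processes. *Stochastic Process. Appl.* **69** 1–24.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley, New York.

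van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
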